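\documentclass[12pt]{article}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{times}
\usepackage{a4wide}

\renewcommand{\thesubsubsection}{\arabic{subsubsection}}

\def \RR {\mathbb R}
\def \EE {\mathbb E}
\def \PP {\mathbb P}
\def \eps {\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Remez inequality for the tails of polynomials\\ in independent random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be a Banach-valued polynomial of degree at most $d$ in independent random variables with arbitrary distributions, and let $a_r$ be the $e^{-r}$-quantile of its norm. We prove that
$a_s \le T_d\big(1+(2+\eps)\frac{s-r}{r}\big)\,(a_r + K\|\beta\|_s)$
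whenever $r \ge Kd^2$, $s \ge r+K$ and $P$ has a finite $s$-th moment. Here $T_d$ is the Chebyshev polynomial, $K$ depends only on $\eps$, and $\beta$ measures the largest effect of a single variable. The constant $2$ is optimal. Thus, in this range, the dimension-free Remez inequality for log-concave measures holds for all product measures, up to $\eps$ and the term $\beta$. The same method gives local tail bounds for general functions of independent variables, with constants that do not depend on their distributions.
\end{abstract}

\subsubsection{}
We study the growth of the quantiles of a polynomial in many random variables. For a real random variable $f$ and $r>0$, set
$$ a_r = \inf \{ t \, ; \, \PP(f>t) \le e^{-r} \}, \qquad \text{so that} \qquad \PP(f > a_r) \le e^{-r} \le \PP(f \ge a_r). $$
A concentration inequality bounds $a_r$ from above. A {\em local} tail bound, in the terminology of Devroye and Lugosi \cite{DL}, compares $a_s$ with $a_r$ also when $s$ is close to $r$. It controls how far $f$ overshoots a high level, given that this level is reached.

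\medskip
For log-concave measures there is a precise bound of this kind. Let $X$ be a log-concave random vector, let $P$ be a polynomial of degree at most $d$ with values in a Banach space $(B,|\cdot|)$, and let $f = |P(X)|$. Then
\begin{equation}\label{eq:nsv}
a_s \le T_d \Big( 1 + 2\,\frac{s-r}{r} \Big) \, a_r \qquad (0 < r \le s),
\end{equation}
where $T_d(\cosh \phi) = \cosh (d\phi)$ is the Chebyshev polynomial. This dimension-free Remez inequality comes from the dilation lemma of Nazarov, M.~Sodin and Volberg \cite{NSV}; see Fradelizi \cite{F} for the vector-valued form. It is proved by localisation to segments, which requires convexity.

For independent variables, the classical result is the inequality of Hoffmann-J{\o}rgensen \cite[Proposition 6.7]{LT}, which concerns degree one. If $S^* = \max_j |X_1+\cdots+X_j|$, then
\begin{equation}\label{eq:hj}
\PP(S^* > 3t + b) \le \PP(S^* > t)^2 + \PP( \max_i |X_i| > b).
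\end{equation}
See \cite{HM} for refinements, and \cite{GLZ} for moment versions in higher degree. The latter lose constant factors depending on $d$, and so do not compare nearby quantiles. Local bounds for sums were obtained in \cite{DL} and by Keller and Klein \cite{KK}. For a real polynomial $P$ of degree at most $d$ on the discrete cube, Klartag and S.~Sodin \cite{KS} proved that the quantiles of $P$ satisfy
$$ a_{r+1} - a_r \le C^d (r/d+1)^{d/2-1} \|P\|_2 \qquad (r \ge 1). $$
They conjectured the scale-free bound $a_{r+1} \le (1 + C^d/r)\, a_r$ for $\EE P = 0$ and $r \ge Cd$. Their proof uses hypercontractivity and the log-Sobolev inequality, whose constants degenerate when the variables have small atoms.

This difficulty is real. If $f$ is a single $\{0,1\}$-valued variable with $e^{-s} < \EE f < e^{-r}$, then $a_r = 0$ and $a_s=1$, so no bound such as (\ref{eq:nsv}) can hold. We show that, in the tail, a large effect of one variable is essentially the only obstruction.

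\medskip
Let $X = (X_1,\ldots,X_n)$ have independent coordinates, with arbitrary distributions on standard Borel spaces, and let $\mu$ be its law. By a {\em polynomial of degree at most $d$}, where $d \ge 1$, we mean any function
$$ P(x) = \sum_{\#(S) \le d} P_S\big( (x_i)_{i \in S} \big), $$
where the $P_S$ are integrable functions with values in a separable Banach space $(B,|\cdot|)$. This covers polynomial chaoses, $U$-statistics and subgraph counts.

Write $x^{(i)}$ for the point $x$ with its $i$-th coordinate replaced by an independent copy of $X_i$, and $\EE'$ for the expectation over this copy. Call the value $x_i$ {\em rare} if $\PP(X_i = x_i) < 1/e$. For a real function $f$ put
\begin{equation}\label{eq:beta}
\beta(x) = \beta_f(x) = \max_{i \, ; \, x_i \text{ is rare}} \EE' \big( f(x) - f(x^{(i)}) \big)_+ ,
\end{equation}
the maximum over the empty set being zero. If changing one variable changes $f$ by at most $b$, then $\beta \le b$. On the discrete cube no value is rare, and $\beta = 0$. The norms $\|\cdot\|_p$ are those of $L^p(\mu)$, and $C, C_0$ denote positive universal constants.

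\begin{theorem}\label{thm:main}
Let $0 < \eps \le 1$ and $K = C \eps^{-3}$. Let $P$ be a polynomial of degree at most $d$ in independent random variables, and let $f = |P(X)|$. If $r \ge K d^2$, $s \ge r + K$ and $\|f\|_s < \infty$, then
\begin{equation}\label{eq:main}
a_s \le T_d \Big( 1 + (2+\eps)\, \frac{s-r}{r} \Big) \, \big( a_r + K \|\beta\|_s \big).
\end{equation}
\end{theorem}

The constant $K$ does not depend on $n$, on $d$, on the distributions or on the Banach space. In every degree the constant $2$ is optimal, so the extremal growth is the same as in (\ref{eq:nsv}). The restriction that $r$ be at least of order $d^2$ is also necessary. Both facts are verified in Section~\ref{sec:sharp}. For $s=2r$ the factor in (\ref{eq:main}) is $T_d(3+\eps)$, so $T_d(3)$ is the counterpart in degree $d$ of the number $3$ in (\ref{eq:hj}). At the other end of the range, the proof gives the following bound on consecutive quantiles.

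\begin{corollary}\label{cor:local}
Let $P$ and $f$ be as above. If $r \ge Cd^2$ and $\|f\|_r<\infty$, then
$$ a_{r+1} \le \Big( 1 + \frac{C d^2}{r} \Big) a_r + C \|\beta\|_r . $$
\end{corollary}

On the cube this is the rate $1/r$ conjectured in \cite{KS}, with $Cd^2$ in place of $C^d$, but for the quantiles of $|P|$ and for $r \ge Cd^2$. We make no claim about the one-sided form of the conjecture. In Section~\ref{sec:general} we also treat functions which are not polynomials. There we obtain bounds of the type proved in \cite{DL} with no dependence on the size of the alphabet, again at the price of the term $\beta$.

\subsubsection{}
All these results follow from a substitute for hypercontractivity which is valid in every product space. Let $E_i$ denote integration over the $i$-th variable, let $E_S = \prod_{i \in S} E_i$, and let $L_i = I - E_i$. The noise operator
$$ N_\rho = \prod_{i=1}^n (E_i + \rho L_i) = \prod_{i=1}^n \big( \rho I + (1-\rho) E_i \big) \qquad (0 \le \rho \le 1) $$
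resamples each coordinate with probability $1-\rho$. It is positive, it is a contraction in every $L^p$, and $N_\rho N_\sigma = N_{\rho \sigma}$. We write $\langle F \rangle_D = \mu(D)^{-1} \int_D F \, d\mu$.

\begin{proposition}\label{prop:noise}
Let $s > 1$ and $\mu(D) \ge e^{-s}$. There is a set $D' \subseteq D$ with $\mu(D') \ge \mu(D)/2$ and the following property. Suppose that
$$ \frac 1s \le \rho < 1, \qquad q \ge 2, \qquad m \ge \frac{12 s}{q} \, \min \{ \rho, 1-\rho \}. $$
Then for every integrable real function $f$ and all $t \in \RR$, $p \ge 1$ and $0 \le \sigma \le \rho$,
\begin{equation}\label{eq:noise}
\langle N_\sigma f \rangle_{D'} \le t + e^{(\rho s + m + 1)/q} \, \| (f-t)_+ \|_q + m \, e^{8s/p} \, \|\beta_f\|_p .
\end{equation}
\end{proposition}

H\"older's inequality alone gives a bound with $s$ in place of $\rho s$. The gain $\rho$ is the factor by which noise contracts relative entropy, according to the inequalities of Han and Shearer. It is not available for $L^q$ norms in general. We recover it by resampling, on average, at most $m$ additional coordinates, chosen according to the point of $D'$. The last term in (\ref{eq:noise}) pays for them. A different substitute for hypercontractivity, for functions whose restrictions are not too large, was developed in \cite{KLLM, KLM}; we do not use it.

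Our starting point is a pointwise form of the chain rule for entropy, which underlies the usual proof of Han's inequality \cite[Chapter 4]{BLM}. Write $\mu(D) = e^{-s_0}$, so that $s_0 \le s$. Let $g_i = E_{i+1} \cdots E_n 1_D$ be the conditional probability of $D$ given the first $i$ coordinates. Set $R_i = g_i / g_{i-1}$, with $R_i = 1$ where $g_{i-1} = 0$. Almost everywhere on $D$ all the $g_i$ are positive, and there we define
$$ \ell_i = \log R_i, \qquad \ell_S = \sum_{i \in S} \ell_i . $$
Note that $\sum_{i=1}^n \ell_i = s_0$ on $D$. Since $g_{i-1}(x) \ge \PP(X_i = x_i) \, g_i(x)$,
\begin{equation}\label{eq:rare}
\ell_i(x) > 1 \quad \Longrightarrow \quad x_i \text{ is rare}.
\end{equation}
Let $\psi(\ell) = e^{-\ell} - 1 + \ell \ge 0$, and define
$$ D' = \Big\{ x \in D \, ; \, \sum_{i=1}^n \psi(\ell_i(x)) \le 2s \Big\}. $$

\begin{lemma}\label{lem:han}
We have $\mu(D') \ge \mu(D)/2$. Moreover, for every $S \subseteq \{1,\ldots,n\}$ and every $F \ge 0$,
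\begin{equation}\label{eq:han}
\langle e^{\ell_S} E_S F \rangle_{D'} \le 2 e^{s_0} \, \EE F .
\end{equation}
\end{lemma}

\begin{proof}
Conditioning on the first $i$ coordinates gives $\EE [1_D e^{-\ell_i}] = \EE [g_{i-1} 1_{\{g_i>0\}}] \le \mu(D)$. Hence $\langle \sum_i \psi(\ell_i) \rangle_D \le s_0$, and the first claim follows from Markov's inequality.

The function $R_i$ depends only on $x_1,\ldots,x_i$ and satisfies $E_i R_i = 1$, while $E_S F$ does not depend on the variables indexed by $S$. Integrating out these variables in decreasing order, we get
$$ \EE \Big[ E_S F \cdot \prod_{i \in S} R_i \Big] = \EE F . $$
Now restrict the integral to $D'$, and use $\mu(D') \ge e^{-s_0}/2$.
\end{proof}

By (\ref{eq:han}), resampling the set $S$ gains the factor $e^{\ell_S}$. When $S$ is random, $\ell_S$ has mean $(1-\rho)s_0$, but it may typically be much smaller if some of the $\ell_i$ are large. We therefore resample such coordinates slightly more often, as follows.

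\begin{lemma}\label{lem:tilt}
Let $0<\delta<1$, $\gamma = \min\{\delta,1-\delta\}$, $0<\theta \le 1$ and $\ell \in \RR$. Define
$$ \delta' = \delta \quad \text{if } \ell \le 1, \qquad \qquad \delta' = \frac{1 - e^{-\theta \delta \ell}}{1 - e^{-\theta \ell}} \quad \text{if } \ell > 1. $$
Then $\delta \le \delta' < 1$, $\ \delta' - \delta \le 3 \gamma \theta \psi(\ell)$, and
\begin{equation}\label{eq:tilt}
\frac{(1-\delta')^{1+\theta}}{(1-\delta)^{\theta}} + \frac{(\delta')^{1+\theta}}{\delta^{\theta}} \, e^{-\theta \ell} \le \exp \big( - \theta \delta \ell + 3 \gamma \theta^2 \psi(\ell) \big).
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\ell \le 1$, and let $\xi$ be a $\{0,1\}$-valued variable with mean $\delta$. The left-hand side of (\ref{eq:tilt}) equals $e^{-\theta \delta \ell} \, \EE e^{-\theta \ell (\xi - \delta)}$. Since $|\EE (\xi-\delta)^j| \le \gamma$ for $j \ge 2$,
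$$ \EE e^{-\theta \ell (\xi - \delta)} \le 1 + \gamma \theta^2 \big( e^{|\ell|} - 1 - |\ell| \big) \le 1 + 3 \gamma \theta^2 \psi(\ell). $$
In the last step, the bracket equals $\psi(\ell)$ when $\ell \le 0$, and it is at most $\ell^2 \le 3\psi(\ell)$ when $0 \le \ell \le 1$.

Suppose now that $\ell>1$, and put $v = \theta \ell$. Clearly $\delta'<1$. The function $y \mapsto (1-e^{-yv})/(1-e^{-v}) - y$ is concave on $[0,1]$ and vanishes at the endpoints. Its derivative is at most $v$ at $0$ and at least $-v$ at $1$. Hence $0 \le \delta' - \delta \le \gamma v$. By convexity $\psi(\ell) \ge \ell \psi(1) = \ell/e$, so $\delta'-\delta \le 3\gamma\theta\psi(\ell)$. Next, by the definition of $\delta'$,
$$ 1 - \delta' + \delta' e^{-v} = e^{-\delta v}, \qquad \qquad \delta' e^{-v} = e^{-\delta v} \, \frac{e^{\delta v}-1}{e^v-1} \le \delta e^{-\delta v}. $$
We also have $1-\delta' \le 1-\delta$ and $(\delta'/\delta)^\theta \le 1 + \theta (\delta'-\delta)/\delta$. The left-hand side of (\ref{eq:tilt}) is therefore at most
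\[ 1 - \delta' + \delta' e^{-v} \Big( 1 + \theta\, \frac{\delta'-\delta}{\delta} \Big) \le e^{-\delta v} \big( 1 + \theta (\delta'-\delta) \big), \]
which proves (\ref{eq:tilt}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:noise}]
Let $\delta = 1-\rho$ and $\theta = 1/(q-1) \le 2/q$. For $x \in D'$, let $\delta_i = \delta_i(x)$ be the number $\delta'$ which Lemma~\ref{lem:tilt} assigns to $\ell_i(x)$. By the definition of $D'$,
\begin{equation}\label{eq:extra}
\sum_i (\delta_i - \delta) \le 3 \gamma \theta \sum_i \psi(\ell_i) \le 6 \gamma \theta s \le m .
\end{equation}
Let $\pi$ be the law of the random set containing each $i$ independently with probability $\delta$, and let $\pi_x$ be the same law with the probabilities $\delta_i(x)$. Then $N_\rho = \sum_S \pi(S) E_S$. For $x \in D'$ define
$$ \widetilde N F(x) = \sum_S \pi_x(S) \, E_S F(x). $$

First we bound $\widetilde N$. Multiplying the inequalities (\ref{eq:tilt}) over $i$, we obtain on $D'$
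$$ \sum_S \pi_x(S)^{1+\theta} \pi(S)^{-\theta} e^{-\theta \ell_S} \le e^{\theta( m - \delta s_0)}. $$
Let $F \ge 0$. Apply H\"older's inequality with the weights $\pi(S) e^{\ell_S}$ and the conjugate exponents $q$ and $1+\theta$. Since $\theta/(1+\theta) = 1/q$ and $(E_S F)^q \le E_S (F^q)$, we deduce from (\ref{eq:han}) that
\begin{equation}\label{eq:hyper}
\begin{split}
\langle \widetilde N F \rangle_{D'} & \le \Big\langle \sum_S \pi(S) \, e^{\ell_S} (E_S F)^q \Big\rangle_{D'}^{1/q} \cdot e^{(m-\delta s_0)/q} \\
& \le \big( 2 e^{\rho s_0 + m} \big)^{1/q} \|F\|_q \le e^{(\rho s+m+1)/q} \|F\|_q .
\end{split}
\end{equation}

Next we compare $\widetilde N$ with $N_\rho$. Let $\pi_{x,i}$ be the law of the random set which contains $j$, independently, with probability $\delta_j(x)$ if $j<i$, with probability $\delta$ if $j>i$, and with probability $0$ if $j=i$. Put $N^{(i)} F(x) = \sum_S \pi_{x,i}(S) E_S F(x)$. Changing the probabilities one at a time, we get for every integrable $F$
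\begin{equation}\label{eq:hybrid}
N_\rho F - \widetilde N F = \sum_i (\delta_i - \delta) \, N^{(i)} L_i F \qquad \text{on } D'.
\end{equation}
Consider the positive linear functional $M(F) = \langle \sum_i (\delta_i-\delta) N^{(i)} F \rangle_{D'}$. By (\ref{eq:extra}), we have $M(1) \le m$ and
$$ \frac{\pi_{x,i}(S)}{\pi(S)} \le \frac 1\rho \prod_j \frac{\delta_j}{\delta} \le s \, e^{6 \gamma \theta s/\delta} \le s \, e^{6s}. $$
Hence, for $F \ge 0$,
$$ M(F) \le m s e^{6s} \langle N_\rho F \rangle_{D'} \le 2 m s e^{7s} \, \EE F \le m e^{8s} \, \EE F, $$
and consequently
\begin{equation}\label{eq:M}
M(F) \le M(1)^{1-1/p} \, M(F^p)^{1/p} \le m \, e^{8s/p} \|F\|_p .
\end{equation}

Finally, let $\tau = \sigma/\rho$ and $F = N_\tau f$, so that $N_\sigma f = N_\rho F$. On the set where $x_i$ is rare we have $L_i f \le \beta_f$, and hence on the same set
$$ L_i F = \tau \prod_{j \neq i} (E_j + \tau L_j) \, L_i f \le \tau \prod_{j \neq i} (E_j + \tau L_j) \, \beta_f \le N_\tau \beta_f . $$
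If $\delta_i(x) > \delta$ then $x_i$ is rare by (\ref{eq:rare}), and $N^{(i)}$ does not alter the $i$-th coordinate. Since also $F \le t + N_\tau (f-t)_+$, the identity (\ref{eq:hybrid}) yields
$$ \langle N_\sigma f \rangle_{D'} \le t + \langle \widetilde N N_\tau (f-t)_+ \rangle_{D'} + M(N_\tau \beta_f). $$
It remains to apply (\ref{eq:hyper}) and (\ref{eq:M}), recalling that $N_\tau$ is a contraction.
\end{proof}

\subsubsection{}
We proceed to polynomials. If $\Phi$ is a polynomial of degree at most $d$ in one real variable, with values in a normed space, and $0<\rho<1$, then
\begin{equation}\label{eq:cheb}
\| \Phi(1) \| \le T_d(2/\rho - 1) \max_{0 \le \sigma \le \rho} \| \Phi(\sigma) \| .
\end{equation}
For real polynomials this is the classical extremal property of $T_d$, and the general case follows by applying a norming functional. We shall use it with the noise parameter as the variable, a device which is familiar on the cube; see e.g.\ Eskenazis and Ivanisvili \cite{EI}. We also need a few elementary estimates.

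\begin{lemma}\label{lem:T}
Let $y>0$ and $0<\alpha \le 1$. Then $T_d(1+y) \le e^{d^2 y}$, and
$$ \frac{T_d(1+(1+\alpha)y)}{T_d(1+y)} \ge \max \Big\{ 1 + \frac{\alpha}{2} \min\{1,d^2y\}, \ \frac{\alpha^2 d^2}{16} \min\{1,y\} \Big\}. $$
\end{lemma}

\begin{proof}
Write $1+y = \cosh \phi$ and $1+(1+\alpha)y = \cosh \phi'$. Then $\cosh (d\phi) \le e^{d^2\phi^2/2} \le e^{d^2 y}$. The function $T_d$ is convex on $[1,\infty)$, with $T_d(1)=1$ and $T_d'(1)=d^2$. Hence $T = T_d(1+y)$ satisfies $T \ge 1+d^2y$, and the numerator is at least $T + \alpha(T-1)$. This gives the first lower bound. For the second, the ratio is at least $\cosh (d(\phi'-\phi)) \ge d^2(\phi'-\phi)^2/2$, while
\[ \alpha y \le (\phi'-\phi) \sinh \phi' \le (\phi'-\phi) \cdot 2 \sqrt{y(1+y)}. \qedhere \]
\end{proof}

Let $f = |P(X)|$ and fix $r \ge 2$ with $\|f\|_r<\infty$. As in \cite{BKS, DL, KS}, we look at the part of $f$ above a quantile. For $2 \le q \le r$ set
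\begin{equation}\label{eq:H}
H_q = e^{r/q} \, \| (f - a_r)_+ \|_q = \Big( \int_0^\infty (a_{r+k} - a_r)^q \, e^{-k} \, dk \Big)^{1/q} < \infty.
\end{equation}
The two expressions agree because $f$ has the law of $a_\xi$, where $\xi$ is a standard exponential variable.

Let $k \ge 0$ and $0 < w \le r/2$, and write $k_* = \min\{k,r\}$. We apply Proposition~\ref{prop:noise} with $r+k$ in the role of $s$, and with
$$ D = \{ f \ge a_{r+k} \}, \qquad t = a_r, \qquad \rho = \frac{r-w}{r+k}, \qquad m = \frac{12 (k_*+w)}{q}. $$
The restriction $\Phi(\sigma)$ of $N_\sigma P$ to $D'$ is a polynomial of degree at most $d$ in $\sigma$, with values in $L^1(D';B)$. In the norm $\langle |\cdot| \rangle_{D'}$ we have $\|\Phi(1)\| \ge a_{r+k}$ and $\|\Phi(\sigma)\| \le \langle N_\sigma f \rangle_{D'}$. Thus (\ref{eq:noise}) and (\ref{eq:cheb}) give, for every $p \ge 1$,
\begin{equation}\label{eq:master}
a_{r+k} \le T_d \Big( 1 + \frac{2(k+w)}{r-w} \Big) \Big( a_r + e^{(m+1-w)/q} H_q + m \, e^{8(r+k)/p} \|\beta\|_p \Big).
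\end{equation}
We use this inequality twice. The first application bounds $H_q$ in terms of itself.

\begin{lemma}\label{lem:over}
If $60 \le q \le r/(100 d^2)$, then
$$ H_q \le C_0 \Big( \frac{d^2 q}{r} \, a_r + \|\beta\|_r \Big), $$
where $C_0 \ge 1$ is a universal constant.
\end{lemma}

\begin{proof}
Put $\eta = d^2 q/r \le 1/100$. Given $k \ge 0$, write $v = k/q$, and use (\ref{eq:master}) with $p = r$ and $w = k_*/4 + 3q \le r/2$. Then $m = 15 k_*/q + 36$, so that
$$ m \le 15 v + 36, \qquad m+1-w \le 37 - 3q \le -2q, \qquad \frac kr \le \frac{v}{100}. $$
Moreover $2(k+w)/(r-w) \le (5k+12q)/r$. By Lemma~\ref{lem:T}, the Chebyshev factor $T$ in (\ref{eq:master}) is at most $e^{\eta(5v+12)}$. Therefore
$$ T - 1 \le C \eta \, e^{v/2}, \qquad T e^{-2} \le \tfrac 14 \, e^{v/2}, \qquad T m \, e^{8(r+k)/r} \le C e^{v/2}, $$
and (\ref{eq:master}) becomes
$$ a_{r+k} - a_r \le e^{k/(2q)} \big( C \eta \, a_r + \tfrac 14 H_q + C \|\beta\|_r \big) \qquad (k \ge 0). $$
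Insert this into (\ref{eq:H}). Since $\int_0^\infty e^{k/2} e^{-k} dk = 2$, we get $H_q \le 2 C \eta a_r + \frac 12 H_q + 2C \|\beta\|_r$. As $H_q$ is finite, the lemma follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:local}]
By (\ref{eq:H}), $a_{r+1} - a_r \le e^{1/q} H_q$. Apply Lemma~\ref{lem:over} with $q = 60$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k = s-r$ and $\alpha = \eps/10$. We use (\ref{eq:master}) with
$$ p = s, \qquad w = \alpha k_*, \qquad q = \frac{\alpha}{10 C_0} \min \Big\{ k, \frac{r}{d^2} \Big\} \le \frac{r}{100 d^2}. $$
Both $k$ and $r/d^2$ are at least $K$. If the universal constant in the definition of $K$ is large enough, then $q \ge 60/\alpha$ and $w \ge 2$. Hence $m \le 24 k_*/q \le w/2$, and $m+1-w \le 0$. Set
$$ y = 2 \, \frac{1+\alpha}{1-\alpha} \cdot \frac kr \ \ge \ \frac{2(k+w)}{r-w}. $$
Since $y \ge k/r$, Lemma~\ref{lem:over} and the choice of $q$ give
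$$ H_q \le \frac{\alpha}{2} \min\{1,d^2y\} \, a_r + C_0 \|\beta\|_s, \qquad \quad m \le \frac{C}{\alpha} \max \big\{ 1, \, d^2 \min\{1,y\} \big\}. $$
Let $Q \ge 1$ be the ratio estimated in Lemma~\ref{lem:T}. The two lower bounds on $Q$ show that
$$ a_r + H_q + m e^8 \|\beta\|_s \le Q \big( a_r + C \alpha^{-3} \|\beta\|_s \big). $$
Thus (\ref{eq:master}) yields $a_s \le T_d(1+(1+\alpha)y) \, (a_r + C\alpha^{-3}\|\beta\|_s)$. Finally, $2(1+\alpha)^2/(1-\alpha) \le 2+\eps$.
\end{proof}

\subsubsection{}\label{sec:general}
Proposition~\ref{prop:noise} also applies when the bound on the degree is replaced by a bound on the gradient. For a real function $f$ of $X$ define
$$ |\nabla f|^2(x) = \sum_{i=1}^n \EE' \big( f(x) - f(x^{(i)}) \big)_+^2 , $$
and write $\|\nabla f\|_p$ for the $L^p$ norm of $|\nabla f|$. Note that $\beta_f \le |\nabla f|$. The Efron--Stein inequality \cite[Theorem 3.1]{BLM} states that $\operatorname{Var} f \le \|\nabla f\|_2^2$.

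\begin{theorem}\label{thm:general}
Let $f$ be a real function of independent random variables. If $r \ge 1$, $s \ge r+1$ and $\|f\|_s<\infty$, then
$$ a_s - a_r \le C \big( \sqrt s - \sqrt r \big) \|\nabla f\|_s + C \|\beta\|_s . $$
\end{theorem}

\begin{remark}
This is a local form of the inequality $\|(f-\EE f)_+\|_s \le C\sqrt s \, \|\nabla f\|_s$ of \cite{BBLM}. If $|\nabla f| \le 1$ and one variable changes $f$ by at most $b$, it gives $a_{r+1}-a_r \le C(b + r^{-1/2})$ in any product space. Bounds of this type were proved in \cite{DL} for the uniform measure on $\{1,\ldots,N\}^n$, with an additional factor $\sqrt{\log N}$ in front of $r^{-1/2}$, and in \cite[Theorem 1.12]{KK} for sums of bounded symmetric variables.
\end{remark}

The proof uses one more lemma, an adaptation of the argument of Stein \cite{St} for the Littlewood--Paley inequality with exponent at most $2$.

\begin{lemma}\label{lem:stein}
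Let $u$ and $g \ge 0$ be bounded functions, and let $q \ge 2$, $p = q/(q-1)$ and $\tau>0$. Then
$$ \EE \big[ g \, (u - N_{e^{-\tau}} u) \big] \le \sqrt{q \tau} \, \|g\|_p \, \|\nabla u\|_q . $$
\end{lemma}

\begin{proof}
Since $X$ and $X^{(i)}$ are exchangeable,
$$ \mathcal E(g,u) := \sum_i \EE [g \, L_i u] = \sum_i \EE \big( g(X) - g(X^{(i)}) \big)_+ \big( u(X) - u(X^{(i)}) \big) \le \|\nabla g\|_p \|\nabla u\|_q . $$
We may assume that $\EE g>0$. For $v>0$ the function $h_v = N_{e^{-v}} g$ is then bounded away from zero, and $\partial_v h_v = -\sum_i L_i h_v$. For $a>b>0$ we have $a^{p-1}-b^{p-1} \ge (p-1)a^{p-2}(a-b)$. Using this and then H\"older's inequality, we get
\begin{align*}
-\frac{d}{dv} \|h_v\|_p^2 = 2 \|h_v\|_p^{2-p} \, \mathcal E(h_v,h_v^{p-1}) & \ge 2(p-1) \|h_v\|_p^{2-p} \, \EE \big[ h_v^{p-2} |\nabla h_v|^2 \big] \\ & \ge 2(p-1) \|\nabla h_v\|_p^2 .
\end{align*}
Hence $\int_0^\tau \|\nabla h_v\|_p^2 \, dv \le q \|g\|_p^2$. The quantity to be estimated equals $\int_0^\tau \mathcal E(h_v,u) \, dv$, and the Cauchy--Schwarz inequality completes the proof.
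\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
We first show that if $\|f\|_r<\infty$, then
\begin{equation}\label{eq:step}
a_{r+k} - a_r \le \frac{Ck}{\sqrt r} \, \|\nabla f\|_r + C \|\beta\|_r \qquad (r \ge 148, \ 1 \le k \le r/4).
\end{equation}
By monotonicity we may assume that $k \ge 37$. Let $\Delta = a_{r+k}-a_r$ and $u = \min\{ (f-a_r)_+, \Delta \}$. Then $\beta_u \le \beta_f$ and $|\nabla u| \le |\nabla f| \, 1_{\{f>a_r\}}$. Hence
$$ \|u\|_k \le \Delta \, e^{-r/k}, \qquad \qquad \|\nabla u\|_k \le e^{1-r/k} \, \|\nabla f\|_r . $$
Apply Proposition~\ref{prop:noise} to $u$, with $r+k$ in the role of $s$, and with $D = \{f \ge a_{r+k}\}$, $t=0$, $q=k$, $p=r$, $m=36$ and $\sigma = \rho = (r-2k)/(r+k)$. This gives
$$ \langle N_\rho u \rangle_{D'} \le e^{(37-2k)/k} \Delta + C\|\beta\|_r \le \Delta/e + C \|\beta\|_r . $$
Next apply Lemma~\ref{lem:stein} with $g = 1_{D'}/\mu(D')$, $q=k$ and $\tau = \log(1/\rho) \le 6k/r$:
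$$ \langle u - N_\rho u \rangle_{D'} \le \sqrt{k\tau} \, \big( 2e^{r+k} \big)^{1/k} \|\nabla u\|_k \le \frac{Ck}{\sqrt r} \, \|\nabla f\|_r . $$
Since $u = \Delta$ on $D'$, adding the last two estimates proves (\ref{eq:step}).

This settles the theorem when $r \ge 148$ and $s \le 5r/4$. In all other cases $\sqrt s \le C(\sqrt s-\sqrt r)$, so it suffices to show that $a_s - a_1 \le C \sqrt s \, \|\nabla f\|_s$. The Efron--Stein and Chebyshev inequalities give $a_{148}-a_1 \le C\|\nabla f\|_2$. For $r_j = 148 \cdot (5/4)^j < s$, the bound (\ref{eq:step}) gives $a_{r_{j+1}} - a_{r_j} \le C \sqrt{r_j} \, \|\nabla f\|_s$. It remains to sum over $j$.
\end{proof}

\subsubsection{}\label{sec:sharp}
We conclude by examining the sharpness of Theorem~\ref{thm:main}. We have already seen that the term $\beta$ cannot be omitted. Some lower bound on $s-r$ is needed as well, since on the cube $\beta=0$ while $a_r$ has jumps.

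\medskip
{\em The constant $2$ is optimal in every degree.} Fix $d$ and a rational $\lambda>1$, and let $j$ and $n = \lambda j$ be integers. Let $X_i \in \{0,1\}$ with $\PP(X_i=1) = \alpha < 2^{-n}$, and set
$$ P(X) = T_d \Big( \frac{2(X_1+\cdots+X_n)}{j} - 1 \Big), \qquad r = j \log \frac 1\alpha, \qquad s = \lambda r+1. $$
Then $\PP(|P|>1) \le 2^n \alpha^{j+1} \le e^{-r}$, while $P = T_d(2\lambda-1)$ with probability $\alpha^n > e^{-s}$. Thus $a_r \le 1$ and $a_s \ge T_d(1+2(\lambda-1))$. Moreover $\beta \le C(d,\lambda)/j$. Letting $\alpha \to 0$ and then $j \to \infty$, we see that $2+\eps$ in (\ref{eq:main}) cannot be replaced by a number smaller than $2$, even if $K$ is allowed to depend on $d$ and $\lambda$.

\medskip
{\em The level $r$ has to be at least of order $d^2$.} By a theorem of Buhrman, Cleve, de Wolf and Zalka \cite{BCWZ}, for $C \sqrt n \le d \le n$ there is a polynomial $P$ of degree at most $d$ which approximates the indicator of one vertex of $\{-1,1\}^n$ uniformly to within $e^{-cd^2/n} \le 1/2$, where $c>0$ is universal. For $r = n \log 2$ and any fixed $K>0$ we then have $a_r \le e^{-cd^2/n}$, $a_{r+K} \ge 1/2$ and $\beta=0$. On the other hand $T_d(1+3K/r) \le \exp (d \sqrt{6K/r})$. So (\ref{eq:main}) fails for $s=r+K$ once $d^2/r$ is large in terms of $K$.

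\medskip
Finally, on the scale of large deviations the losses in Theorem~\ref{thm:main} disappear. Let $P_N$ be polynomials of degree at most $d$, each on its own product space and with finite moments, and let $v_N \to \infty$. Suppose that $\|\beta_{|P_N|}\|_{L v_N} \to 0$ for every fixed $L>0$. Define
$$ I(t) = \liminf_{N \to \infty} \, - \frac{1}{v_N} \log \PP(|P_N|>t). $$
Then, for $t>0$ and $\lambda>1$,
$$ I(t') \ge \lambda I(t) \qquad \text{whenever} \quad t' > T_d(2\lambda-1) \, t . $$
Indeed, take $0<\kappa<I(t)$, and apply Theorem~\ref{thm:main} with $r = \kappa v_N$, $s = \lambda r$ and a small $\eps$. For large $N$ we have $a_r \le t$, and hence $a_s < t'$. This is exactly the inequality that (\ref{eq:nsv}) gives for log-concave measures.

\end{document}
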